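# THE BEST POINT VISITED: MINIMAX RATES FOR OFF-LINE LEARNING OF SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function $f$ on $[0,1]^d$ is observed with noise,

$$Y(x)=f(x)+e(x),$$

at $n$ sequentially chosen points. The off-line criterion of Yakowitz (1992) scores a search by the least true value among the points visited. The learner need not know which point attains it.

We find the minimax order of the expected error under this criterion, with no logarithmic slack. The function has Hölder smoothness $\beta>2$, near-optimal sets of dimension at most $\rho$, and at most $m\ge\rho$ flat directions at a minimizer. For nondegenerate minima the exponent is $(\beta-1)/\beta+2/d$. Once $m\ge4\beta/(\beta-2)$, the exponent no longer involves $d$. We also show that, on the full Hölder classes, not knowing $\beta$ within a bounded range multiplies the error by a factor of exact order $(\log\log n)^{(\beta-2)/(2\beta+d)}$.

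The upper bounds require noise of bounded variance, or sub-Gaussian noise when $\beta$ is unknown. The lower bounds cover all sequential strategies. They assume normal noise and class constants that are not too restrictive.

## 1 BACKGROUND AND A SEARCH ALGORITHM

### 1.1 A Motivating Question

In its last section, Yakowitz (1992) introduces

$$q_{min}(n)=\min_{t\le n}f(x_t)$$

and notes that convergence of this quantity is a much weaker demand than on-line convergence. The rate proved there, however, concerns a point that the learner selects at the end. How fast can $q_{min}(n)$ itself approach the minimum? The question arises whenever each trial leaves a product that can be assessed accurately later. Some benchmarks have also scored noisy optimizers in this way (see Astete-Morales *et al.* (2016)).

Take $d=2$ and three bounded derivatives. Estimating a minimizer and visiting it gives a worst-case error of about $n^{-3/8}$. Visiting a grid, and ignoring every observation, gives $n^{-1}$. One might conclude that the noisy data are useless. In fact the optimal order is $n^{-9/8}$, and better still if the function is known to curve upward in some direction at a minimizer. The data reveal curvature, and curvature tells us how to space the visits.

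### 1.2 The Off-Line Problem

**Definition 1** *Let $\mathcal X=[0,1]^d$ and $f_{min}=\min_{\mathcal X}f$. A strategy chooses each $x_t\in\mathcal X$ from the past, possibly at random, and observes $y_t=f(x_t)+e(x_t)$. Its **off-line risk** is*

$$R_n(f)=E[q_{min}(n)]-f_{min}.$$

**Assumption 1** *Given the past and $x_t$, the noise has a law depending only on $x_t$, with mean 0 and variance at most 1.*

Let $\ell$ be the largest integer less than $\beta$. The class $H(\beta)$ consists of the functions whose partial derivatives of orders $0,\dots,\ell$ are bounded by 1, those of order $\ell$ being Hölder with exponent $\beta-\ell$ and constant 1. We take $\beta>2$, since for $\beta\le2$ a grid already attains the noise-free minimax order $n^{-\beta/d}$ on $H(\beta)$.

A *cube of level $k$* is a closed dyadic subcube of $\mathcal X$ with side $h_k=2^{-k}$. Fix $\bar\beta\ge\beta$, with $\bar\beta=\beta$ until §3, and put $L=\lceil\bar\beta\rceil$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $f$ or the sample size.

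### 1.3 Three Components

**i. Fitting.** To fit a cube $Q$ at resolution $M>L$, observe once at the center of each of its $M^d$ equal subcubes. Let $P_Q$ be the least-squares polynomial of degree at most $L$.

**ii. Scattering.** Given $\lambda>0$, let $T(\zeta)$ be the lexicographically first minimizer over $x\in Q$ of

$$P_Q(x)+\lambda|x-\zeta|^2 .$$

To scatter a point in $Q$, draw $\zeta$ uniformly from the cube concentric with $Q$ and three times as wide, and visit $T(\zeta)$.

**iii. Restarting.** Divide time into blocks of lengths $2^i$, $i\ge1$. In block $i$, make fresh runs with budgets $\lfloor2^{i-1}/j^2\rfloor$, for $1\le j\le2^{(i-1)/2}$. These budgets sum to less than $2^i$. Spend any remaining observations arbitrarily.

### 1.4 A Single Run

The constants $B,S,S',A_1$ are specified in §2, where the parameter $\rho$ is also defined. A run of depth $K$ starts by retaining $\mathcal X$. It performs Steps 1 to 3 for $k=1,\dots,K$, and then Step 4.

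1. Split the retained cubes into cubes of level $k$.
2. Fit each at the least resolution $M_k>L$ such that $M_k^d\ge S(K-k+1)^2h_k^{-2\beta}$.
3. Score each cube $Q$ by $\min_QP_Q$. Retain the $W_k=\lceil2A_12^{k\rho}\rceil$ cubes of lowest score, or all of them if there are fewer.
4. In each cube retained at level $K$, scatter $\lceil S'h_K^{-2\beta}\rceil$ points, using $\lambda=2Bh_K^{\beta-2}$.

The number of observations is at most

$$C\sum_{k\le K}(K-k+1)^2\,2^{k(2\beta+\rho)}\le C_1\,2^{K(2\beta+\rho)}.$$

A run with budget $N$ uses the largest $K\ge1$ for which the right side is at most $N$. If there is none, it visits an arbitrary point.

## 2 THEOREMS FOR KNOWN SMOOTHNESS

### 2.1 The Minimax Rate

Let $0\le\rho\le m\le d$, with $m$ an integer, and let $A\ge1$ and $\mu>0$.

**Assumption 2** *The function $f$ belongs to $H(\beta)$, $\beta>2$, and satisfies the following.*

*(i) For every $k\ge0$, at most $A2^{k\rho}$ cubes of level $k$ meet $\{f\le f_{min}+h_k^\beta\}$.*

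*(ii) If $m<d$, some global minimizer lies at distance at least $\mu$ from the boundary, and the Hessian there has at least $d-m$ eigenvalues that are $\ge\mu$.*

Write $\mathcal F(\beta,\rho,m)$ for this class. Then $\mathcal F(\beta,d,d)=H(\beta)$, whatever $A$ and $\mu$ may be.

A member of $H(\beta)$ with finitely many global minimizers, all interior and with positive definite Hessians, lies in $\mathcal F(\beta,0,0)$ for suitable $A$ and $\mu$. With $\beta=3$, this is essentially the setting of the Kiefer-Wolfowitz theorem in Yakowitz (1992). A smooth, compact, interior valley of minimizers, of dimension $m$ and with nondegenerate walls, gives a member of $\mathcal F(\beta,m,m)$.

With the convention $4\beta/0=\infty$, define

$$\nu=\min\left\{\frac{4\beta}{m},\ \frac{4\beta+(\beta-2)(d-m)}{d}\right\},\qquad \alpha=\frac{\beta+\nu}{2\beta+\rho}.\tag{1}$$

**Theorem 1** *(a) Under Assumption 1, the strategy of §1 satisfies*

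$$\sup_{f\in\mathcal F(\beta,\rho,m)}R_n(f)\le Cn^{-\alpha}\qquad\text{for all }n.$$

*It uses $d,\beta,\rho$ and $A$, but not $m$, $\mu$ or the horizon.*

*(b) Let the noise be standard normal. There are $A_0$ and $\mu_0>0$, depending only on $d$ and $\beta$, with the following property. If $A\ge A_0$, $\mu\le\mu_0$ and $n$ is large, then for every strategy some $f\in\mathcal F(\beta,\rho,m)$ has*

$$P[\,q_{min}(n)-f_{min}\ge cn^{-\alpha}\,]\ge1/2 .$$

**Corollary 1** *Under the conditions of Theorem 1(b), the minimax risk has exact order $n^{-\alpha}$. In particular,*

$$\alpha=\begin{cases}\dfrac2d+\dfrac{\beta-2}{2\beta+d}&\text{if }\rho=m=d,\\[2mm]\dfrac2d+\dfrac{\beta-1}{\beta}&\text{if }\rho=m=0,\\[2mm]\dfrac{\beta(m+4)}{m(2\beta+\rho)}&\text{if }m\ge\dfrac{4\beta}{\beta-2}.\end{cases}$$

The exponent can be read as follows. Elimination resolves $f$ to accuracy $h^\beta$ on cubes of side $h=n^{-1/(2\beta+\rho)}$. Each surviving cube can then receive about $h^{-2\beta}$ further visits, and these gain the factor $h^\nu$. When there are many flat directions, the fit already locates the remaining coordinates well enough, so $d$ drops out.

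In every case $\alpha>2/d$. A static design cannot improve on the exponent $2/d$, as one sees by taking $f$ to be a small multiple of $|x-z|^2$ with $z$ uniform on $[1/4,3/4]^d$.

Both halves of the proof use the function

$$\omega_h(\theta)=\theta^{m/2}\min\{1,\theta h^{2-\beta}\}^{(d-m)/2}.$$

The definition of $\nu$ gives, for $0<h,\varepsilon\le1$,

$$\omega_h(h^\nu)=h^{2\beta},\qquad \omega_h(\varepsilon h^\nu)\le\varepsilon^{1/2}h^{2\beta}.\tag{2}$$

For the inequality, use the first factor of $\omega_h$ if $m\ge1$. If $m=0$, use $h^{\nu+2-\beta}=h^{4\beta/d}\le1$.

### 2.2 Properties of the Components

For a cube $Q$ of side $h$, set

$$\|g\|_Q=\sup_Q\max\{|g|,\ h|\nabla g|,\ h^2\|\nabla^2g\|\}.$$

Rescale $Q$ to $[0,1]^d$. Let $u$ run over the rescaled fitting points, and let $e_u$ be the noise at $u$. Put

$$\xi_Q=\max_{|i|\le L}\Big|M^{-d}\sum_uu^ie_u\Big|,$$

where $i$ runs over the $D=\binom{L+d}{d}$ multi-indices. Conditionally on the past, Chebyshev's inequality gives

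$$P[\xi_Q>\epsilon]\le D/(M^d\epsilon^2).\tag{3}$$

**Lemma 1** *There is $B=B(d,\bar\beta)\ge1$ such that, for $2<\beta\le\bar\beta$ and $f\in H(\beta)$,*

$$\|f-U_Q\|_Q\le Bh^\beta,\qquad\|f-P_Q\|_Q\le B(h^\beta+\xi_Q).$$

*Here $U_Q$ is the Taylor polynomial of degree $\ell$ at the center of $Q$.*

**Proof:** The first bound is Taylor's theorem, applied to $f$ and to its first two derivatives.

The Gram matrix $(M^{-d}\sum_uu^{i+i'})$ is nonsingular for $M>L$, and it tends to a nonsingular limit as $M\to\infty$. Its inverse is therefore bounded uniformly in $M$. Least squares reproduces $U_Q$, so the coefficients of $P_Q-U_Q$ in the rescaled variables are at most $C(h^\beta+\xi_Q)$. The second bound follows. **End of Proof**

The next lemma is the main tool. It shows that scattering automatically exploits every direction in which $f$ curves upward.

**Lemma 2** *Let $Q$ have side $h$ and contain a global minimizer $x^*$. Suppose $\|f-P_Q\|_Q\le\lambda h^2$. There is a point $\zeta^*$, with $|\zeta^*-x^*|\le h/2$, such that $\Delta=f(T(\zeta^*+v))-f_{min}$ obeys the following bounds.*

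*(a) For every $v$, $\Delta\le2\lambda|v|^2$.*

*(b) Suppose also that $f\in H(\beta)$, that $x^*$ is as in Assumption 2(ii), and that $\lambda=2Bh^{\beta-2}$. Write $v=v'+v''$, where $v''$ is the orthogonal projection on the span of the $d-m$ leading eigenvectors of $\nabla^2f(x^*)$. If $|v|\le h\le h_0(d,\beta,\mu)$, then*

$$\Delta\le C(\lambda|v'|^2+\lambda^2|v''|^2).$$

**Proof:** Let $g=f-P_Q$ and $\zeta^*=x^*-\nabla g(x^*)/(2\lambda)$. Put $x=T(\zeta^*+v)$ and $u=x-x^*$. Comparing $x$ with $x^*$ in the definition of $T$ gives

$$P_Q(x)-P_Q(x^*)\le-\lambda|u|^2-u\cdot\nabla g(x^*)+2\lambda u\cdot v.$$

Also $g(x)-g(x^*)\le u\cdot\nabla g(x^*)+\lambda|u|^2/2$. Adding, we obtain

$$\Delta+\tfrac12\lambda|u|^2\le2\lambda\,u\cdot v.\tag{4}$$

Maximizing $2\lambda u\cdot v-\frac12\lambda|u|^2$ over $u$ proves (a).

For (b), split $u=u'+u''$ in the same way as $v$. The Hessian of $f$ is Hölder with exponent $\sigma=\min(\beta-2,1)$. For small $h$, the ball of radius $\sqrt d\,h$ about $x^*$ lies in $\mathcal X$, and throughout this ball the Hessian is at least $\mu/2$ on the leading eigenspace.

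Since $\nabla f(x^*)=0$ and $\nabla^2f(x^*)u'$ is orthogonal to $u''$,

$$|u''\cdot\nabla f(x^*+u')|\le C|u|^{1+\sigma}|u''|.$$

Expand $f$ along the segment from $x^*+u'$ to $x$, and use $f(x^*+u')\ge f_{min}$. This gives

$$\Delta\ge\tfrac\mu4|u''|^2-C|u|^{1+\sigma}|u''|.$$

As $|u|\le\sqrt d\,h$, it follows that

$$|u''|\le C(\sqrt\Delta+|u|^{1+\sigma})\le C(\sqrt\Delta+|u|^2+\lambda|u|).$$

Substitution in (4) yields

$$\Delta+\tfrac12\lambda|u|^2\le2\lambda|u||v'|+C\lambda|v''|\big(\sqrt\Delta+|u|^2+\lambda|u|\big).$$

For small $h$, the four terms on the right are at most, in order,

$$\tfrac16\lambda|u|^2+6\lambda|v'|^2,\qquad\tfrac12\Delta+C\lambda^2|v''|^2,\qquad\tfrac16\lambda|u|^2,\qquad\tfrac16\lambda|u|^2+C\lambda^3|v''|^2.$$

The terms in $|u|^2$ cancel against the left side. Since $\lambda\le2B$, (b) follows. **End of Proof**

For $0<a',a''\le1$, the set $\{\zeta^*+v:|v'|\le a'h/4,\ |v''|\le a''h/4\}$ lies in the enlarged cube from which $\zeta$ is drawn. One draw therefore hits it with probability at least

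$$c_d\,(a')^m(a'')^{d-m},\tag{5}$$

where $c_d>0$ depends only on $d$. When $m=d$ we take $v'=v$. We fix $S'=2/c_d$.

**Lemma 3** *Let $\phi(N)=N^{-p}(\log\log(N+16))^{p'}$, with $p>0$ and $p'\ge0$, and let $|f|\le1$. Suppose that, whatever the past, a run with budget $N$ visits a point with $f-f_{min}\le C_0\phi(N)$ with probability at least $1/2$. Then restarting gives $R_n(f)\le C\phi(n)$. The constant is uniform over bounded sets of $(C_0,p,p')$.*

**Proof:** In block $i$, run $j$ has a budget $N_j$ between $2^i/(4j^2)$ and $2^i$. Hence $\phi(N_j)\le(4j^2)^p\phi(2^i)$. The first $j$ runs all fail with probability at most $2^{-j}$. Considering the first successful run, we bound the expected error of the block by

$$C_0\phi(2^i)\sum_{j\ge1}2^{1-j}(4j^2)^p+2\cdot2^{-\lfloor2^{(i-1)/2}\rfloor}\le C\phi(2^i).$$

By time $n\ge2$, some block with $n/4<2^i\le n$ is complete. **End of Proof**

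### 2.3 Attainment of the Rate

**Proof of Theorem 1(a):** Choose an integer $i$ with $2^{i\beta}\ge4B$, and set $A_1=2^{id}A$. Apply Assumption 2(i) at level $k-i$, or count all cubes if $k<i$. This shows that at most $A_12^{k\rho}\le W_k/2$ cubes of level $k$ meet

$$E_k=\{f\le f_{min}+4Bh_k^\beta\}.$$

Call a fitted cube of level $k$ *accurate* if $\xi_Q\le h_k^\beta$. Its score is then within $2Bh_k^\beta$ of $\min_Qf$. By (3), a fitted cube is inaccurate with conditional probability at most $\pi_k=D/(S(K-k+1)^2)$.

Let $x^*$ be the minimizer in Assumption 2(ii), or any minimizer if $m=d$. Let $Q_k^*$ be nested cubes of level $k$ containing it. Suppose $Q_k^*$ is fitted and accurate, but discarded. Then every accurate retained cube meets $E_k$. So at least $W_k/2$ of the at most $2^dW_k$ fitted cubes are inaccurate. By Markov's inequality, this has conditional probability at most $2^{d+1}\pi_k$.

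Take $S=8(1+2^{d+1})D$. Then $(1+2^{d+1})\sum_k\pi_k<1/4$. With probability at least $3/4$, therefore, $Q_K^*$ is both retained and accurate.

On this event Lemma 2 applies with $h=h_K$. Put $\theta=h^\nu$, and in (5) take

$$a'=\sqrt\theta,\qquad a''=\min\{1,\theta h^{2-\beta}\}^{1/2}.$$

A draw in the corresponding set gives $\Delta\le Ch^{\beta+\nu}$, by Lemma 2(b) if $m<d$ and by Lemma 2(a) if $m=d$. By (2), each draw hits this set with probability at least $c_dh^{2\beta}$. All the draws of Step 4 miss it with probability at most $e^{-2}<1/4$.

Thus a run with a large budget $N$ has error at most $Ch_K^{\beta+\nu}\le CN^{-\alpha}$ with probability at least $1/2$. Increasing $C$ covers the remaining budgets. Lemma 3 now gives the claim. **End of Proof**

### 2.4 The Rate Cannot Be Improved

Fix a smooth radial function $\chi$, with $0\le\chi\le1$, that equals 1 for $|u|\le1/2$ and 0 for $|u|\ge1$. Put $\psi(u)=(1-|u|^2)\chi(u)$. Then

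$$0\le\psi\le1,\qquad\psi(0)=1,\qquad1-\psi(u)\ge\min(|u|^2,1).\tag{6}$$

We use these functions in any dimension, taking both to be 1 in dimension zero.

We also use a scaling fact. If $h\le1$ and $\Phi$ has bounded derivatives up to order $L+1$, then $h^\beta\Phi((x-x_0)/h)$ lies in a fixed multiple of $H(\beta)$, uniformly in $h$, $x_0$ and $\beta\le\bar\beta$.

**Proof of Theorem 1(b):** Translate $\mathcal X$ to $[-1/2,1/2]^d$, and write $x=(x',x'')\in R^m\times R^{d-m}$. Let $h=n^{-1/(2\beta+\rho)}$. If $m\ge1$, let $r=h^{1-\rho/m}/4$. Take $z$ and $w$ independent and uniform on $[-r,r]^m$ and $[-h^{\beta-1},h^{\beta-1}]^{d-m}$, respectively. Define

$$G(x')=\sum_{i\le m}(|x_i'|-r)_+^\beta,\qquad\eta(x)=\chi\Big(\frac{x'-z}h\Big)\chi\Big(\frac{x''}h\Big),$$

$$f_0=a\big[G(x')+|x''|^2\big],\qquad f_{z,w}=a\Big[G(x')+|x''-\eta(x)w|^2-h^\beta\psi\Big(\frac{x'-z}h\Big)\Big].$$

The constant $a\le1$ will be small, depending only on $d$ and $\beta$.

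*Membership in the class.* Expanding the square shows that

$$f_{z,w}-f_0=ah^\beta\,\Phi\big((x'-z)/h,\ x''/h\big).\tag{7}$$

The function $\Phi$ and its derivatives up to order $L+1$ are bounded uniformly in $h$ and $w$, and $\Phi$ vanishes unless $|x'-z|\le h$. Hence $f_{z,w}\in H(\beta)$ for small $a$.

For small $h$, each of the three terms of $f_{z,w}$ is minimized at $(z,w)$. This point is at distance at least $1/4$ from the boundary, and the Hessian there has $d-m$ eigenvalues equal to $2a$. So Assumption 2(ii) holds if $\mu\le\mu_0=\min(2a,1/4)$.

We claim that, for $\theta\le1/4$ and small $h$,

$$\{f_{z,w}\le f_{min}+ah^\beta\theta\}\subset\Gamma_{z,w}(\theta):=\{|x'-z|\le h\sqrt\theta,\ |x''-w|\le h^{\beta/2}\sqrt\theta\}.\tag{8}$$

The first bound comes from (6). On the set at the left we also have $|x''-\eta w|\le h^{\beta/2}\sqrt\theta$, and so $|x''|\le\sqrt d\,h^{\beta-1}+h^{\beta/2}\le h/2$. Thus $\eta=1$, which gives the second bound.

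To check Assumption 2(i), let $\tau=2^{-k}$ and $\theta=\tau^\beta/(ah^\beta)$.

- If $\theta\le1/4$, then $\tau\le h$, and both radii in (8) are at most $a^{-1/2}\tau$. The level set meets a bounded number of cubes of level $k$.
- If $\theta>1/4$, then $h\le C\tau$. The level set lies in $\{|x_i'|\le r+C\tau\text{ for all }i,\ |x''|\le C\tau\}$. It meets at most $C(1+h^{m-\rho}\tau^{-m})\le C\tau^{-\rho}$ cubes of level $k$.

This determines $A_0$.

*Visits under $f_0$.* Take $\theta=\varepsilon h^\nu$ with $\varepsilon=16^{-d-1}$. By (2), any fixed point belongs to the random set $\Gamma_{z,w}(\theta)$ with probability at most

$$4^mh^\rho\omega_h(\theta)\le4^d\varepsilon^{1/2}h^{2\beta+\rho}=\frac1{4n}.$$

Under $f_0$, the visits are independent of $(z,w)$. The probability of visiting $\Gamma_{z,w}(\theta)$, averaged over $(z,w)$, is therefore at most $1/4$.

*Change of measure.* By (7), for each fixed $x$, the average of $(f_{z,w}(x)-f_0(x))^2$ is at most $Ca^2h^{2\beta+\rho}=Ca^2/n$. The Kullback-Leibler divergence between the laws of the histories is

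$$KL(P_0,P_{z,w})=\tfrac12E_0\sum_{t\le n}\big(f_{z,w}(x_t)-f_0(x_t)\big)^2.$$

Its average is at most $1/8$ for small $a$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Consequently, for some $(z,w)$, the strategy misses $\Gamma_{z,w}(\theta)$ with $P_{z,w}$-probability at least $1/2$. By (8), its error then exceeds $a\varepsilon h^{\beta+\nu}=a\varepsilon n^{-\alpha}$. **End of Proof**

### 2.5 Related Developments

The closest earlier work is Astete-Morales *et al.* (2016), where $q_{min}(n)-f_{min}$ is called the approximate simple regret. For the noisy sphere function, they obtain the exponent $2/d$ by random search. Under convergence hypotheses, they obtain $1/2+2/d$ by adding extra visits to an evolution strategy. The idea of localizing and then filling the neighborhood with visits is theirs. We have found no published minimax result for this criterion on noisy smoothness classes. Wang *et al.* (2026) treat it with exact observations, and Kim *et al.* (2026) discuss how it differs from the error of a reported point.

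For a reported point, the theory is well developed. The minimax order on $H(\beta)$ is $(\log n/n)^{\beta/(2\beta+d)}$ (Singh (2021), Paquier *et al.* (2026)). Bubeck *et al.* (2011) and Wang *et al.* (2018) give faster rates under conditions on level sets. For strongly convex functions the order is $n^{-(\beta-1)/\beta}$ (Polyak and Tsybakov (1990)). Corollary 1 shows that the lower bounds for these two classes do not carry over to the best point visited.

## 3 A THEOREM FOR UNKNOWN SMOOTHNESS

Suppose now that we know only that $f\in H(\beta)$ for some $\beta\in(2,\bar\beta]$. Dividing the visits among about $\log n$ guesses of $\beta$ would lose a power of $\log n$. Powers of $\log n$ are also familiar in adaptive estimation at a point (Lepski (1990)) and in optimization with unknown smoothness (Grill *et al.* (2015)). Here the true price is much smaller, but it cannot be avoided. Put

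$$\phi_n(\beta)=n^{-2/d}\left(\frac{\log\log n}{n}\right)^{(\beta-2)/(2\beta+d)}.$$

### 3.1 An Altered Run

Let $N=2^{Jd}$, and let $k_0$ be the least integer with $2^{k_0}>L$. For $0\le k\le J-k_0$, define

$$\epsilon_k=2\sqrt{\frac{\log J}{Nh_k^d}},\qquad\lambda_k=\frac{2B\epsilon_k}{h_k^2},\qquad\gamma_k=\lambda_kh_k.$$

The following steps replace those of §1.4. The constant $V=V(d,\bar\beta)$ is fixed in the proof.

1′. Observe at the centers and at the vertices of all cubes of level $J$.

2′. From the observations at the centers, fit every cube of every level $k\le J-k_0$, at resolution $2^{J-k}$.

3′. *Flag* a cube $Q$ of level $k$ if it touches the boundary of $\mathcal X$, or if both
$$\min_Q|\nabla P_Q|\le\gamma_k\qquad\text{and}\qquad\max_Q|\nabla P_Q|\ge7\gamma_k.$$

4′. Go through the flagged cubes, smallest first. In one of level $k$, scatter $\lceil S'Nh_k^d\rceil$ points using $\lambda_k$. Stop before the sum of the volumes of the cubes so treated exceeds $V$.

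This takes at most $CN$ observations. A run uses the largest $J$ that its budget allows, and visits an arbitrary point if the budget is too small. Runs are restarted as before.

### 3.2 The Price of Not Knowing $\beta$

**Assumption 3** *In addition to Assumption 1, $E\exp(u\,e(x))\le\exp(u^2/2)$ for all $u$ and $x$.*

**Theorem 2** *Fix $\bar\beta>2$. The constants below depend only on $d$ and $\bar\beta$.*

*(a) Under Assumption 3, the strategy of §3.1 satisfies*

$$\sup_{f\in H(\beta)}R_n(f)\le C\phi_n(\beta)\qquad\text{for all }\beta\in(2,\bar\beta]\text{ and }n\ge16.$$

*(b) Let the noise be standard normal and $n$ be large. For every strategy,*

$$\sup_{f\in H(\beta)}R_n(f)\ge c\,\phi_n(\beta)$$

*for all $\beta\in(2,\bar\beta]$ outside a set of Lebesgue measure at most $2(\log n)^{-1/4}$.*

We use the following consequence of the main theorem of Wongkew (1993). Take a nonzero polynomial of degree at most $2L$ on $R^d$, and a ball of radius $s$. For $\delta\le s$, the points within distance $\delta$ of the polynomial's zeros in that ball have volume at most $C(d,L)\,\delta s^{d-1}$.

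**Proof of (a):** Let $k^*$ be the least $k$ with $h_k^\beta\le\epsilon_k$, and write $h_*=h_{k^*}$. For large $J$, uniformly in $\beta$, we have $1\le k^*\le J-k_0$ and

$$\lambda_{k^*}\le Ch_*^{\beta-2}\le C(\log J/N)^{(\beta-2)/(2\beta+d)}.\tag{9}$$

Now call a cube of level $k$ *accurate* if $\xi_Q\le\epsilon_k$. By Assumption 3, each cube is inaccurate with probability at most $2D/J^2$. If $Q$ is accurate and $k\ge k^*$, Lemma 1 gives $\|f-P_Q\|_Q\le\lambda_kh_k^2$.

The main task is to bound the sum of the volumes of the flagged cubes at all levels $k\ge k^*$. There are three kinds.

- Cubes touching the boundary contribute at most $\sum_k2dh_k\le4d$.
- Inaccurate cubes contribute at most $2D/J$ in expectation. They therefore contribute at most 1, except with probability $2D/J$.
- Let $Q$ be an accurate flagged cube of level $k\ge k^*$ that does not touch the boundary. Let $\tilde Q$ be the cube of level $k^*$ containing it. On $Q$, both $|\nabla P_Q-\nabla f|$ and $|\nabla f-\nabla U_{\tilde Q}|$ are at most $\gamma_k$, the latter because $Bh_*^{\beta-1}\le\gamma_{k^*}\le\gamma_k$. So $|\nabla U_{\tilde Q}|$ takes on $Q$ a value at most $3\gamma_k$ and a value at least $5\gamma_k$. Hence $Q$ meets the zero set of the nonzero polynomial
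$$|\nabla U_{\tilde Q}|^2-16\gamma_k^2.$$
By Wongkew's bound, such cubes fill at most a fraction $C_2h_k/h_*$ of $\tilde Q$. Summing over $\tilde Q$ and over $k\ge k^*$ gives at most $2C_2$.

Set $V=4d+1+2C_2$. Except with probability $2D/J$, Step 4′ then treats every flagged cube of level $k^*$.

Let $Q^*$ be a cube of level $k^*$ containing a minimizer $x^*$. It is accurate except with probability $2D/J^2$. Assume that both of these events occur.

If $Q^*$ is flagged, use Lemma 2(a) and (5), with $m=d$ and $a'=h_J/h_*$. Except with probability $e^{-2}$, some scattered point has error at most $\lambda_{k^*}h_J^2$.

If $Q^*$ is not flagged, then $x^*$ is interior. So $\nabla f(x^*)=0$ and $|\nabla P_{Q^*}(x^*)|\le\gamma_{k^*}$. The absence of a flag then forces $\max_{Q^*}|\nabla P_{Q^*}|<7\gamma_{k^*}$. Equivalence of norms on polynomials of degree at most $L$ gives $\|\nabla^2P_{Q^*}\|\le C\lambda_{k^*}$ on $Q^*$, and hence $\|\nabla^2f\|\le C\lambda_{k^*}$ there. Step 1′ visited a point of $Q^*$ within $\sqrt d\,h_J$ of $x^*$. That point has error at most $C\lambda_{k^*}h_J^2$.

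Since $h_J^2=N^{-2/d}$, (9) shows that, for large $J$, the run has error at most $C\phi_N(\beta)$ with probability at least $1/2$. Increasing $C$ covers small budgets, and Lemma 3 applies. **End of Proof**

**Proof of (b):** Put $\kappa=\log\log n$ and $K=\lceil(\log n)^{1/4}\rceil$. Take any $K$ values of $\beta$ in $(2,\bar\beta]$ whose mutual distances are at least $(\log n)^{-1/2}$. We show that the stated bound holds for at least one of them. This suffices, because the exceptional set is then covered by $K-1$ intervals of length $2(\log n)^{-1/2}$.

Let $\Lambda=4\cdot6^d$. Say that a list of points *crowds* $z$ if, for some $s>0$, more than $\Lambda ns^d$ of them lie in the open ball of radius $s$ about $z$. By the Vitali covering lemma, a list of $n$ points crowds a set of volume at most $6^d/\Lambda=1/4$.

Let $P_0$ be the law of the history when $f=0$. By Fubini's theorem, we can fix $z\in\mathcal X$ such that $x_1,\dots,x_n$ crowd $z$ with $P_0$-probability at most $1/4$. Let $I_t$ indicate that $x_1,\dots,x_t$ do not crowd $z$. It is nonincreasing in $t$, and it is known before $y_t$ is observed.

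For each of the $K$ values of $\beta$, put $s_\beta=(\kappa/n)^{1/(2\beta+d)}$ and

$$f_\beta(x)=-as_\beta^\beta\,\psi\big((x-z)/s_\beta\big).$$

Choose $a=a(d,\bar\beta)$ so small that $f_\beta\in H(\beta)$ and $a^2\Lambda\le1/8$. Let $P_\beta$ be the law under $f_\beta$, and consider the stopped likelihood ratio

$$Z_\beta=\exp\sum_{t\le n}I_t\big[f_\beta(x_t)y_t-\tfrac12f_\beta(x_t)^2\big].$$

Then $E_0Z_\beta=1$ and $E_0[Z_\beta I_n]=P_\beta[I_n=1]$.

Let $\beta\le\beta'$, so that $s_\beta\le s_{\beta'}$. At most $\Lambda ns_\beta^d$ of the points with $I_t=1$ lie within distance $s_\beta$ of $z$, the ball being open. Therefore

$$\sum_tI_tf_\beta(x_t)f_{\beta'}(x_t)\le a^2\Lambda n\,s_\beta^{\beta+d}s_{\beta'}^{\beta'}\le\frac\kappa8\Big(\frac{s_\beta}{s_{\beta'}}\Big)^{d/2}.$$

The product $Z_\beta Z_{\beta'}$ equals the exponential of the left side times the stopped likelihood ratio for $f_\beta+f_{\beta'}$. The latter has mean 1. Also $s_\beta/s_{\beta'}\le\exp(-c\sqrt{\log n})$ when $\beta<\beta'$. So the average $\bar Z$ of the $K$ ratios satisfies

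$$E_0\bar Z^2\le\frac{(\log n)^{1/8}}K+\exp\big(\kappa e^{-c\sqrt{\log n}}\big)=1+o(1).$$

It follows that $E_0|\bar Z-1|=o(1)$, uniformly over strategies and over the chosen values of $\beta$. Hence

$$\frac1K\sum_\beta P_\beta[I_n=1]=E_0[\bar ZI_n]\ge\frac34-o(1).$$

For large $n$, some $\beta$ has $P_\beta[I_n=1]\ge1/2$.

When $I_n=1$, every visit is at distance at least $(\Lambda n)^{-1/d}$ from $z$. This distance is at most $s_\beta$. By (6), the error is then at least

$$as_\beta^{\beta-2}(\Lambda n)^{-2/d}=a\Lambda^{-2/d}\phi_n(\beta).$$

**End of Proof**

Part (b) implies that any one strategy incurs the iterated logarithm for infinitely many $n$ at almost every $\beta\in(2,\bar\beta]$. We have determined the price of adaptation only on the full classes $H(\beta)$, and it remains open on the smaller classes of Theorem 1. All of the results count observations, not computation, and their constants depend on the dimension.

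## ACKNOWLEDGMENTS

Several tools are borrowed. The map $T$ is the proximal map of Moreau (1965), applied here to a nonconvex polynomial. Elimination by rank follows Even-Dar *et al.* (2006), and restarting is in the spirit of Luby *et al.* (1993). The crowding estimate is the Hardy-Littlewood maximal inequality. Averaging likelihood ratios over scales to obtain an iterated logarithm follows Spokoiny (1996).

## REFERENCES

Astete-Morales, S., M.-L. Cauwet, and O. Teytaud. 2016. Analysis of different types of regret in continuous noisy optimization. arXiv:1607.06651.

Bubeck, S., R. Munos, G. Stoltz, and C. Szepesvári. 2011. X-armed bandits. *J. Machine Learning Research* 12:1655–1695.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Machine Learning Research* 7:1079–1105.

Grill, J.-B., M. Valko, and R. Munos. 2015. Black-box optimization of noisy functions with unknown smoothness. *Advances in Neural Information Processing Systems* 28.

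Kim, H., J. Hong, and K. Lee. 2026. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187.

Lepski, O. V. 1990. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35:454–466.

Luby, M., A. Sinclair, and D. Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47:173–180.

Moreau, J.-J. 1965. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93:273–299.

Paquier, T., A. B. Tsybakov, F. Portier, and M. M. Kalan. 2026. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678.

Polyak, B. T. and A. B. Tsybakov. 1990. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission* 26:126–133.

Singh, S. 2021. Continuum-armed bandits: a function space perspective. *Proc. AISTATS.* arXiv:2010.08007.

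Spokoiny, V. G. 1996. Adaptive hypothesis testing using wavelets. *Annals of Statistics* 24:2477–2498.

Wang, H., Y. Zheng, S. Wang, and S. H. Ng. 2026. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925.

Wang, Y., S. Balakrishnan, and A. Singh. 2018. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.

Wongkew, R. 1993. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159:177–184.

Yakowitz, S. 1992. Automatic learning: theorems for concurrent simulation and optimization. In *Proceedings of the 1992 Winter Simulation Conference*, ed. J. J. Swain, D. Goldsman, R. C. Crain, and J. R. Wilson.
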